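# Saddlepoint bounds and fast p-values for resampling tests with convex acceptance regions in fixed dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** With large-scale multiple testing in view, we study resampling tests whose acceptance region is a convex set for a vector of $d$ resampled sums, where $d$ is fixed. This class contains the bootstrap-$t$ test, the Welch permutation test and Hotelling-type tests. We prove that, whatever the data, polylogarithmically many draws from one explicit distribution estimate any such $p$-value $p\ge\alpha$ to relative error $\varepsilon$ with probability at least $0.99$. The number of draws is $O(\varepsilon^{-2}\log^{d+1}(1/\alpha))$ for sign flipping, $O(\varepsilon^{-2}\log^{2d+4}(1/\alpha))$ for the bootstrap, and $O(\varepsilon^{-2}\log^{d+7/2}(n/\alpha))$ for two-sample permutations with comparable group sizes. Unbalanced groups and binary conditional randomization are covered with polynomial dependence on the inverse of the smallest assignment probability. For sign flipping, order $\log^{d-1}(1/\alpha)$ evaluations of the statistic are necessary in the worst case, and order $1/\alpha$ without convexity. The proof also shows that the saddlepoint exponent determines these $p$-values in finite samples, up to factors of the same kind.

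## 1 Introduction

### 1.1 Small p-values of resampling-based tests

Resolving a resampling $p$-value of size $\alpha$ takes about $1/\alpha$ ordinary resamples. In a screen of $M$ hypotheses the relevant $\alpha$ is of order $1/M$, so the screen consumes order $M^2$ resamples. The classical remedy is the *saddlepoint approximation* (Daniels, 1954; Lugannani and Rice, 1980). Niu, Ray Choudhury and Katsevich (2024) justified it for sign-flipping, bootstrap and conditional randomization tests. They proved that the Lugannani–Rice formula has vanishing relative error for averages of conditionally independent, light-tailed summands, with no smoothness or lattice condition.

Their theorem leaves three gaps, all of which they point out. **First,** the statistic must be a scalar average, which excludes studentized statistics. **Second,** the summands must be independent, which excludes permutation tests. **Third,** the cutoff must tend to zero as $n\to\infty$, which excludes strong signals. A large screen will also contain datasets with outliers or heavy ties. One would therefore like a fast method whose accuracy is guaranteed for each dataset, rather than along well-behaved sequences.

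### 1.2 Our contributions

We give such a method for tests that accept when a vector $S$ of $d$ resampled sums lies in a convex set. We treat independent binary resampling, two-sample permutations and the bootstrap. The dimension $d$ is fixed, and the bounds depend on how balanced the resampling scheme is. They do not depend on the data.

- **The saddlepoint exponent determines the $p$-value up to a polylogarithmic factor** (Theorem 1). For sign flipping and the bootstrap, the exponent $I$ satisfies $\log(1/p)=I+O(\log(2+I))$, uniformly over sample sizes, data and convex sets.
- **Polylogarithmically many resamples suffice** (Theorem 2 and Corollary 1). We construct one importance sampling distribution that serves every convex acceptance region. For sign flipping, the $M^2$ resamples above become $O(M\log^{d+2}M)$. In real arithmetic, the same construction approximates $p$-values of any size in polynomial time.
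- **Convexity and a power of the logarithm growing with $d$ are both necessary** (Theorem 3). For sign flipping, the optimal power lies between $d-1$ and $d+1$.

We apply these results to studentized tests (Theorem 4). Under the randomization null, the resulting $p$-values are also valid in finite samples.

### 1.3 Related work

Saddlepoint approximations for studentized or multivariate resampling statistics appear in Daniels and Young (1991), Jing and Robinson (1994), Robinson and Skovgaard (1998) and Kolassa and Robinson (2011). Niu, Huang, Ray Choudhury and Katsevich (2024) prove a finite-sample bound for scalar sums. Where these works give guarantees, they need conditions on the data or on the depth of the tail.

Importance sampling for the bootstrap goes back to Johns (1988). Mixtures of exponential tilts are asymptotically efficient under regularity conditions (Sadowsky and Bucklew, 1990; Chan and Lai, 2007), whereas a single tilt can fail badly (Glasserman and Wang, 1997). Hasegawa (2026) and Golikov et al. (2026) give recent numerical methods for small bootstrap and permutation $p$-values.

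Guarantees for arbitrary data are known for sign flipping with $d=1$, which amounts to counting knapsack solutions. After work of Dyer (2003) and Feng and Jin (2025), exponential tilting has led to faster algorithms for that problem, including randomized ones running in nearly linear time (Jin, Park and Saha, 2026; Chen et al., 2026; arXiv:2612.19605). In that special case these algorithms are faster than ours for extremely small $p$. They also include versions of our Lemma 2 for fair signs, with losses polynomial in $n$. Unions of half-spaces can be handled by the method of Karp, Luby and Madras (1989), at a cost that grows with the number of half-spaces. Our convex sets may have any number of facets and are accessed only through membership queries. We know of no published guarantee of this kind, for arbitrary data, for the Welch permutation test or the bootstrap-$t$ test.

Several ideas in the proof are borrowed. Devroye and Lugosi (2008) used the Efron–Stein inequality to study tails locally. Switching between two independent copies comes from Jerrum and Sinclair (1989). Peeling off a small set of influential observations follows Varadarajan and Xiao (2012) and Clarkson, Wang and Woodruff (2019). Dominating a parametric family by one distribution is the problem of universal coding (Shtarkov, 1987), which we solve here with the cuttings of Chazelle (1993).

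### 1.4 Overview of the paper

Section 2 states the main results, and Section 3 applies them to studentized tests. Section 4 derives Theorems 1 and 2 from three lemmas. Section 5 discusses what remains open. The appendices contain all remaining proofs.

## 2 Resampling tests with convex acceptance regions

We condition on the data throughout, so $x_1,\dots,x_n\in\mathbb R^d$ are arbitrary fixed vectors, with $n\ge2$. For a random vector $\xi$ with law $P$ and a convex set $\mathcal C\subseteq\mathbb R^d$, put

$$
S=S(\xi)\equiv\sum_{i=1}^n\xi_ix_i,\qquad p\equiv P[S\notin\mathcal C].
$$

The set $\mathcal C$ need not be open or closed. We write $a\lesssim b$ if $a\le C_db$ for a constant $C_d$ depending only on $d$. Constants in $O(\cdot)$ also depend only on $d$.

### 2.1 The resampling schemes

We consider three laws $P$.

- **(Ind)** The $\xi_i$ are independent Bernoulli$(\pi_i)$ variables, with $q\le\pi_i\le1-q$ for some $q>0$. This covers conditional randomization of a binary treatment. Sign flipping is the case $\pi_i=q=1/2$.
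- **(Perm)** The vector $\xi$ is the indicator of a uniformly random $k$-subset of $\{1,\dots,n\}$, where $1\le k\le n/2$. We set $q\equiv k/n$.
- **(Boot)** The vector $\xi$ counts the outcomes of $n$ independent uniform draws from $\{1,\dots,n\}$.

For $\alpha\in(0,1]$, our bounds involve the following quantities.

| Scheme | $\Lambda(\alpha)$ | $\Gamma(\alpha)$ | $J(\alpha)$ |
|---|---|---|---|
| (Ind) | $q^{-1}\log(4/\alpha)$ | $\Lambda/q$ | $\Lambda^{d}$ |
| (Perm) | $q^{-1}\log(4n/\alpha)$ | $\Lambda^2$ | $\Lambda^{d+3/2}$ |
| (Boot) | $\log(4/\alpha)$ | $\Lambda^2$ | $\Lambda^{2d+2}$ |

### 2.2 The saddlepoint exponent

Define the cumulant generating function and its Legendre transform by

$$
K(s)\equiv\log\mathbb E\,e^{\langle s,S\rangle},\qquad K^*(z)\equiv\sup_{s\in\mathbb R^d}\{\langle s,z\rangle-K(s)\}.
$$

The *saddlepoint exponent* of the test is $I\equiv\inf_{z\notin\mathcal C}K^*(z)$. For a scalar upper tail with cutoff above the mean, $I$ is the quantity $r^2/2$ in the Lugannani–Rice formula.

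### 2.3 Statement of main results

**Theorem 1.** *In each of the three schemes, for all data and every convex $\mathcal C$ with $p>0$,*

$$
e^{-I}\lesssim\Gamma(p)\,p\qquad\text{and}\qquad p\lesssim J(e^{-I})\,e^{-I}. \tag{1}
$$

Running times below count exact operations on real numbers. These are arithmetic, comparisons, elementary functions and uniform random draws.

**Theorem 2.** *Fix one of the three schemes and $\alpha\in(0,1]$. Let $\kappa\equiv C_d\Gamma(\alpha)J(\alpha)$, with $C_d$ a sufficiently large constant. For all data there is a distribution $Q$ with the same support as $P$ such that, for every convex $\mathcal C$,*

$$
W(\xi)\equiv\frac{P(\xi)}{Q(\xi)}\le\kappa\max(p,\alpha)\qquad\text{whenever }S(\xi)\notin\mathcal C. \tag{2}
$$

*The distribution $Q$ depends only on $P$, $\alpha$ and $x_1,\dots,x_n$. It can be constructed in $O(\kappa n\log^2n)$ operations. Each draw from $Q$, and each evaluation of $W$, then takes $O(n\log^2n+\kappa)$ operations.*

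**Corollary 1.** *Let $\varepsilon,\gamma\in(0,1)$, and let $\xi^1,\dots,\xi^B$ be independent draws from $Q$, where $B\ge3\kappa\varepsilon^{-2}\log(2/\gamma)$. For every convex $\mathcal C$, the estimate*

$$
\hat p\equiv\frac1B\sum_{b=1}^BW(\xi^b)\,\mathbb 1\{S(\xi^b)\notin\mathcal C\}
$$

*is unbiased, and $|\hat p-p|\le\varepsilon\max(p,\alpha)$ with probability at least $1-\gamma$.*

*Proof.* The summands have mean $p$. By (2), they lie in $[0,\kappa\bar p]$ and have variance at most $\kappa\bar p^2$, where $\bar p\equiv\max(p,\alpha)$. Bernstein's inequality bounds the failure probability by $2\exp(-B\varepsilon^2/(3\kappa))$. ∎

The next theorem, proved in Appendix D, limits how far these results can be improved.

**Theorem 3.** *Consider sign flipping with $n\ge\max(d,2)$. Let $\alpha\equiv2^{-n}$ and $\nu\equiv2\sum_{j<d}\binom{n-1}{j}$, so that $\nu\gtrsim\log^{d-1}(1/\alpha)$.*

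*(a) There are data and a convex $\mathcal C$ with $e^{-I}=\alpha$ and $p=\nu\alpha$. For $d=1$ there are also data and a convex $\mathcal C$ with $p=\alpha$ and $e^{-I}\ge n\alpha$.*

*(b) There are data with the following property. Suppose a randomized algorithm accesses $\mathcal C$ only through membership queries and, for every convex $\mathcal C$ with $p\ge\alpha$, returns $p$ to relative error $1/4$ with probability at least $3/4$. Then it makes at least $(\nu-1)/2$ queries in the worst case.*

*(c) If $\mathcal C$ need not be convex, the bound in (b) rises to $(1/\alpha-1)/2$, already for $d=1$.*

### 2.4 Remarks on Theorems 1 and 2

**Remark 1 (Uniformity in the data).** No moment, variance, smoothness or lattice condition appears, and the saddlepoint equation need not have a solution. For sign flipping and the bootstrap, the number of resamples does not depend on $n$.

**Remark 2 (Arbitrarily small p-values).** Take $\alpha$ to be the smallest atom of $P$, which is at least $q^n$, $2^{-n}$ or $n^{-n}$ in the three schemes. Then every nonzero $p$ is at least $\alpha$, and $\kappa$ is polynomial in $n$ (and in $1/q$ under (Ind)). Corollary 1 thus gives relative error $\varepsilon$ for every convex test in polynomially many operations.

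**Remark 3 (Multiple testing).** For $M$ hypotheses at a fixed overall level $a$, take $\alpha=a/M$ and $\gamma=M^{-2}$. With probability at least $1-1/M$, every estimate has error at most $\varepsilon\max(p,a/M)$, whatever the dependence among the tests. For sign flipping with fixed $\varepsilon$, the total number of resamples is of order $M\log^{d+2}M$.

**Remark 4 (Source of the difficulty).** The complement of a convex set is a union of half-spaces, each of probability at most $p$. For a general law this says nothing about $p$. For example, the complement of the open unit disc has probability one under the uniform law on the circle, yet every half-plane inside it has probability zero. Theorems 1 and 2 show that resampled sums cannot behave in this way, even when the $x_i$ span many orders of magnitude.

## 3 Application: Studentized tests

### 3.1 The tests

Let $X_1,\dots,X_n\in\mathbb R^r$ be the observations. Each resample gives an estimate $m$ and an estimated covariance matrix $\Sigma$. Sample covariances below use the group size as divisor.

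- For a two-sample permutation with $k\ge2$, let $m_1,m_2$ and $V_1,V_2$ be the group means and covariances. Put $m=m_1-m_2$ and $\Sigma=V_1/(k-1)+V_2/(n-k-1)$.
- For the bootstrap, let $m^*$ and $V^*$ be the resampled mean and covariance. Put $m=m^*-\bar X$ and $\Sigma=V^*/(n-1)$.
- For sign flipping, put $m=n^{-1}\sum_i(2\xi_i-1)X_i$ and $\Sigma=(n^{-1}\sum_iX_iX_i^\top-mm^\top)/(n-1)$.

In the first two cases take $x_i=(X_i,X_iX_i^\top)$, so that $d=r(r+3)/2$. In the third take $x_i=X_i$, so that $d=r$. In all cases $m$ is an affine function of $S$, and $u^\top\Sigma u$ is a concave function of $S$ for each $u\in\mathbb R^r$.

For a nonempty set $\mathcal U$ of contrasts, define

$$
T\equiv\sup_{u\in\mathcal U}\frac{\max(\langle u,m\rangle,0)}{\sqrt{u^\top\Sigma u}}. \tag{3}
$$

We use the convention $0/0=0$, and set $T=\infty$ at the unattainable values of $S$ where some $u^\top\Sigma u$ is negative. For $r=1$, this gives one- and two-sided versions of the bootstrap-$t$ test and of the Welch permutation test (Janssen, 1997; Chung and Romano, 2013). Taking $\mathcal U$ to be the signed coordinate vectors gives the max-$t$ statistic. Taking all unit vectors gives Hotelling-type statistics.

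### 3.2 Guarantees for the studentized tests

Call $T:\mathbb R^d\to[-\infty,\infty]$ *quasi-convex* if every set $\{T<t\}$ is convex. Corollary 1 applies to all upper tail probabilities of such a statistic.

In a randomization test, the cutoff is $T_0\equiv T(S(\xi^0))$ for the observed assignment $\xi^0$. Writing $T_b\equiv T(S(\xi^b))$, we then follow Harrison (2012) and report

$$
\hat p_+\equiv\frac1{B+1}\sum_{b=0}^BW(\xi^b)\,\mathbb 1\{T_b\ge T_0\}.
$$

**Theorem 4.** *The statistics (3) are quasi-convex. For any quasi-convex $T$, with $B$ as in Corollary 1, the following hold.*

*(a) For all data and every $\xi^0$ in the support of $P$, the exact $p$-value $p=P[T(S)\ge T_0]$ satisfies $|\hat p_+-p|\le2\varepsilon\max(p,\alpha)$ with probability at least $1-\gamma$.*

*(b) If $\xi^0$ has law $P$ given $x_1,\dots,x_n$, then $\Pr[\hat p_+\le a]\le a$ for all $a\in[0,1]$.*

The proof is in Appendix E. Part (b) is Harrison's result. It applies because $Q$ does not depend on the observed assignment. The vectors $x_i$ must therefore be recorded without reference to that assignment, for instance as a sorted pooled sample, or with a fixed sign convention.

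## 4 Proof of Theorems 1 and 2

The proof has two steps. We first show that each unlikely half-space is served by one exponential tilt that is not too far from $P$. We then dominate all such tilts by one small mixture.

### 4.1 Tilts close to the resampling law

Define $P_s$ by $dP_s/dP=e^{\langle s,S\rangle-K(s)}$. Its Hellinger affinity with $P$ is

$$
\rho(s)\equiv\mathbb E\sqrt{dP_s/dP}=e^{K(s/2)-K(s)/2}.
$$

Let $\Theta_\alpha\equiv\{s:\rho(s)\ge\sqrt\alpha/2\}$. This set contains $0$ and grows as $\alpha$ decreases.

Let $F_i$ be Bernoulli$(\pi_i)$ under (Ind), Bernoulli$(q)$ under (Perm), and Poisson$(1)$ under (Boot). For $y\in\mathbb R^n$, let $\bar P_y$ be the law of independent $\xi_i$ with probability mass functions proportional to $e^{y_i\xi_i}F_i(\xi_i)$. Write $N\equiv\sum_i\xi_i$. To each $s$ we attach

$$
y_i\equiv\langle s,x_i\rangle+\theta,\qquad\delta_i\equiv\min(y_i^2,1). \tag{4}
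$$

Under (Ind) we take $\theta=0$, so $P_s=\bar P_y$. Under (Perm) and (Boot), $\theta$ is the unique number for which $N$ has $\bar P_y$-mean $k$ and $n$, respectively. Then $P_s$ is $\bar P_y$ conditioned on $N$ taking that value.

**Lemma 1.** *If $s\in\Theta_\alpha$, then $\sum_i\delta_i\le R\equiv56\Lambda(\alpha)$. Under (Boot), also $\max_ie^{y_i}\le4\Lambda(\alpha)$.*

### 4.2 One tilt for each half-space

**Lemma 2.** *Let $H=\{z:\langle u,z\rangle\ge t\}$ satisfy $0<P[S\in H]\le\alpha\le1$. Then there is $s\in\Theta_\alpha$ such that*

$$
e^{\langle s,z\rangle-K(s)}\gtrsim\frac1{\alpha\,\Gamma(\alpha)}\qquad\text{for all }z\in H.
$$

### 4.3 One mixture for all tilts

**Lemma 3.** *There is a distribution $Q$ on the support of $P$ such that $P_s(\xi)\lesssim J(\alpha)Q(\xi)$ for all $s\in\Theta_\alpha$ and all $\xi$. It has the dependence and computational properties stated in Theorem 2.*

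### 4.4 Combining the lemmas

We first record a separation fact. Let $z\notin\mathcal C$ lie in the convex hull of the support of $S$. The support points in $\mathcal C$ span a polytope, possibly empty, that is contained in $\mathcal C$ and so misses $z$. Hence some closed half-space $H$ contains $z$ and misses the polytope. It satisfies

$$
0<P[S\in H]\le p. \tag{5}
$$

**Proof of Theorem 2.** Take $Q$ from Lemma 3. It has full support because $0\in\Theta_\alpha$. Let $S(\xi)\notin\mathcal C$, choose $H\ni S(\xi)$ as in (5), and apply Lemma 2 at level $\bar p=\max(p,\alpha)$. This gives $s\in\Theta_{\bar p}\subseteq\Theta_\alpha$ with

$$
P(\xi)\lesssim\bar p\,\Gamma(\bar p)P_s(\xi)\lesssim\bar p\,\Gamma(\alpha)J(\alpha)Q(\xi).\qquad∎
$$

**Proof of Theorem 1.** Let $z\notin\mathcal C$ have $K^*(z)<\infty$. Then $z$ lies in the convex hull of the support of $S$. By (5) and Lemma 2 at level $p$, we have $e^{-K^*(z)}\lesssim\Gamma(p)p$. Taking the supremum over $z$ gives the first inequality in (1).

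For the second, note that $I<\infty$, because $p>0$ and $K^*$ is finite at support points. The case $I=0$ is trivial, so fix $0<\lambda<I$. Let $S(\xi)\notin\mathcal C$ and put $f(s)\equiv\langle s,S(\xi)\rangle-K(s)$. Then $f(0)=0$ and $\sup f>\lambda$. Follow a segment from $0$ toward a point where $f>\lambda$, and stop at the first $s$ with $f(s)=\lambda$. Since $f(s/2)\le\lambda$,

$$
\rho(s)=e^{f(s)/2-f(s/2)}\ge e^{-\lambda/2}.
$$

Thus $s\in\Theta_\alpha$ for $\alpha=e^{-I}$, and Lemma 3 gives

$$
P(\xi)=e^{-\lambda}P_s(\xi)\lesssim e^{-\lambda}J(e^{-I})Q(\xi).
$$

Sum over $\xi$ with $S(\xi)\notin\mathcal C$, and let $\lambda\uparrow I$. ∎

## 5 Discussion

In fixed dimension, convexity of the acceptance region reduces the cost of a small resampling $p$-value from $1/\alpha$ resamples to a power of a logarithm. This holds for every dataset, provided the resampling scheme is reasonably balanced.

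Several limitations remain. First, the method that achieves relative error $\varepsilon$ is randomized. The deterministic quantity $e^{-I}$ is accurate only up to the factors in (1), and Theorem 3(a) shows that some such factors are unavoidable. Second, the constants from our proof grow rapidly with $d$. We have not implemented the method or analyzed its rounding errors. Third, we do not treat permutations among three or more groups. Fourth, the exact power of the logarithm is open, even for sign flipping.

## Appendix A. Auxiliary lemmas

**Lemma 4** (Efron–Stein; Boucheron et al., 2013, Theorem 3.1). *Let $g$ be a bounded function of finitely many independent variables. Let $g^{(i)}$ be its value when the $i$th variable is replaced by an independent copy. Then $\operatorname{Var}(g)\le\sum_i\mathbb E(g-g^{(i)})_+^2$.*

**Lemma 5.** *Let $N$ be a sum of $n$ independent Bernoulli variables, with variance $V$. Then $\max_j\Pr[N=j]\lesssim V^{-1/2}$. If $\mathbb EN$ is an integer $k\ge1$, then $\Pr[N=k]\ge1/(n+1)$ and $\Pr[N=k]\gtrsim k^{-1/2}$.*

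*Proof.* The first bound follows by Fourier inversion from $|\mathbb Ee^{\mathrm i\omega N}|\le e^{-V(1-\cos\omega)}$. An integer mean is a mode (Darroch, 1964), which gives the second. The third follows from the same fact and Chebyshev's inequality, since $V\le k$. ∎

**Lemma 6** (Cuttings; Chazelle, 1993). *Fix $D$. Given $h$ hyperplanes in $\mathbb R^D$ and $1\le t\le h$, one can cover $\mathbb R^D$ by $O(t^D)$ closed, full-dimensional, possibly unbounded simplices, such that the interior of each meets at most $h/t$ of the hyperplanes. The construction takes $O(ht^{D-1})$ operations.*

We also use the elementary inequalities

$$
(e^{a/2}-1)^2\ge\tfrac17\min(a^2,1),\qquad\min((y_i-y_j)^2,1)\le2\delta_i+2\delta_j. \tag{6}
$$

The first holds because $|e^{a/2}-1|\ge(1-e^{-1/2})\min(|a|,1)$.

## Appendix B. Proofs of Lemmas 1 and 2

### B.1 Proof of Lemma 1

In the two Bernoulli schemes, let $\rho_i$ be the affinity between $F_i$ and its tilt by $y_i$. The log-likelihood ratio $\lambda_i$ between these laws takes two values that differ by $|y_i|$. One of them has absolute value at least $|y_i|/2$, and each has $F_i$-probability at least $q$. By (6),

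$$
-2\log\rho_i\ge2(1-\rho_i)=\mathbb E_{F_i}(e^{\lambda_i/2}-1)^2\ge q\delta_i/28.
$$

Under (Ind), $\prod_i\rho_i=\rho(s)\ge\sqrt\alpha/2$, so $\sum_i\delta_i\le28\Lambda$.

Under (Perm), both $\bar P_0[N=k]$ and $\bar P_y[N=k]$ are at least $1/(n+1)$ by Lemma 5. Hence $\rho(s)\le(n+1)\prod_i\rho_i$. This gives $-2\sum_i\log\rho_i\le2\log(4n/\alpha)$, and so $\sum_i\delta_i\le56\Lambda$.

Under (Boot), we have $\sum_ie^{y_i}=n$, and $P_s$ makes $n$ independent draws with probabilities $e^{y_i}/n$. Therefore

$$
\rho(s)=\Big(\frac1n\sum_ie^{y_i/2}\Big)^n=\Big(1-\frac1{2n}\sum_i(e^{y_i/2}-1)^2\Big)^n.
$$

It follows that $\sum_i(e^{y_i/2}-1)^2\le\Lambda$. Now (6) gives $\sum_i\delta_i\le7\Lambda$, and also $e^{y_i}\le(1+\sqrt\Lambda)^2\le4\Lambda$. ∎

### B.2 Proof of Lemma 2

**Choosing the tilt.** We take $s=\tau u$ with $\tau\ge0$, and write $\ell\equiv e^{\tau t-K(\tau u)}$. It suffices to find $\tau$ with $s\in\Theta_\alpha$ and $\ell\alpha\Gamma\gtrsim1$. If $\alpha\ge1/2$, take $\tau=0$.

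Otherwise, increase $\tau$ from zero until either $\ell=1/\alpha$ or $P_s[S\in H]=1/2$. One of these occurs, because $P_{\tau u}[S\in H]\to1$ as $\tau\to\infty$. Put $Y\equiv\langle s,S\rangle-\tau t$. At the stopping value,

$$
dP_s/dP=\ell e^Y,\qquad\ell\le1/\alpha,\qquad P_s[Y<0]\ge1/2.
$$

Hence $\rho(s)=\mathbb E_s(\ell e^Y)^{-1/2}\ge\sqrt\alpha/2$. So $s\in\Theta_\alpha$, and Lemma 1 applies. On the support of $P$, the variable $Y$ equals $\sum_i\xi_iy_i$ plus a constant.

If $\ell=1/\alpha$, we are done. If $P_s[0\le Y<1]\ge1/4$, then $1/4\le e\ell\alpha$, and we are again done. We may therefore assume

$$
P_s[Y<0]=1/2,\qquad P_s[Y\ge1]\ge1/4. \tag{7}
$$

Let $g\equiv\min(Y_+,1)$. By (7), $\operatorname{Var}_s(g)\ge1/8$.

Suppose a change in $\xi$ lowers $Y$ by $\Delta>0$ and turns $g$ into $g'$. Then $g'\ne g$ only if $0<Y<1+\Delta$. Consequently,

$$
e^{-\Delta}(g-g')^2\le e^{1-Y}\min(\Delta^2,1)\,\mathbb 1\{S\in H\}. \tag{8}
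$$

We combine (8) with the identity

$$
\mathbb E_s[e^{-Y}\mathbb 1\{S\in H\}X]=\ell\,\mathbb E[\mathbb 1\{S\in H\}X], \tag{9}
$$

valid for any function $X$ of $\xi$.

**Scheme (Ind).** Resampling $\xi_i$ under $P_s$ can lower $Y$ only by $\Delta=|y_i|$. It does so with probability at most $q^{-1}e^{-\Delta}$. Lemma 4, (8) and (9) give

$$
1/8\le eq^{-1}\ell\alpha\sum_i\delta_i\le eq^{-1}R\,\ell\alpha.
$$

**Scheme (Boot).** Apply Lemma 4 to the $n$ draws. Replacing a draw $i$ by $j$ lowers $Y$ by $\Delta=y_i-y_j$. This replacement has probability $e^{y_j}/n\le4\Lambda e^{-\Delta}/n$. With $X\equiv\sum_i\xi_i\delta_i$, relations (6), (8) and (9) give

$$
1/8\le8e\Lambda\,\ell\,\mathbb E[\mathbb 1\{S\in H\}(X+R)].
$$

Under $P$ we have $\mathbb Ee^X=(1+n^{-1}\sum_i(e^{\delta_i}-1))^n\le e^{2R}$. Let $c\equiv2R+\log(1/\alpha)$. Since $X\le c+e^{X-c}$,

$$
\mathbb E[\mathbb 1\{S\in H\}X]\le(c+1)\alpha\lesssim\Lambda\alpha.
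$$

Thus $1\lesssim\Lambda^2\ell\alpha$.

**Scheme (Perm).** Identify $\xi$ with a $k$-subset. Let $A,A'$ be independent with law $P_s$, and put $r\equiv|A\setminus A'|$. Let $r_0\equiv k/4$ if $\log(4/\alpha)\le k/8$, and $r_0\equiv1$ otherwise. We claim that

$$
\mathbb E[(g(A)-g(A'))^2\,\mathbb 1\{r\ge r_0\}]\ge1/16. \tag{10}
$$

If $r_0=1$, this is immediate from (7). Otherwise, fix $A$. If $A'$ had law $P$, then $r$ would be hypergeometric, based on $k$ draws and with mean at least $k/2$. It would fall below $k/4$ with probability at most $e^{-k/8}$ (Hoeffding, 1963). Since $dP_s/dP\le1/\alpha$ on $\{Y<0\}$,

$$
P_s[Y(A')<0,\ r<r_0]\le e^{-k/8}/\alpha\le1/4.
$$

Together with (7), this proves (10).

Next, match $A\setminus A'$ with $A'\setminus A$ by a uniformly random bijection. Condition on $A\cap A'$ and on the $r$ unordered matched pairs. Exchanging the two members of a pair between $A$ and $A'$ preserves $P_s(A)P_s(A')$. Hence, conditionally, $A$ takes one member of each pair independently and uniformly, and $A'$ takes the other.

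Write $A^{ij}\equiv(A\setminus\{i\})\cup\{j\}$. Under this conditional law, Lemma 4 gives

$$
\mathbb E(g(A)-g(A'))^2\le4\operatorname{Var}(g(A))\le2\,\mathbb E\sum_{(i,j)\text{ matched},\ i\in A}(g(A)-g(A^{ij}))_+^2.
$$

Multiply by $\mathbb 1\{r\ge r_0\}$, which is fixed by the conditioning, and average.

Given $A$ and $A'$, any $i\in A\setminus A'$ and $j\in A'\setminus A$ are matched with probability $1/r$. Moreover, exchanging $i$ and $j$ shows that

$$
P_s[i\notin A',\,j\in A']=e^{-(y_i-y_j)}P_s[i\in A',\,j\notin A']\le e^{-(y_i-y_j)}.
$$

Combining these facts with (10), and then using (6), (8) and (9), we obtain

$$
\frac1{16}\le\frac2{r_0}\,\mathbb E_s\sum_{i\in A,\ j\notin A}e^{-(y_i-y_j)}(g(A)-g(A^{ij}))_+^2\le\frac{8enR}{r_0}\,\ell\alpha.
$$

If $r_0=k/4$, then $n/r_0=4/q\le4\Lambda$. If $r_0=1$, then $n=k/q\le8\Lambda$. In both cases $1\lesssim\Lambda^2\ell\alpha$. ∎

## Appendix C. Proof of Lemma 3

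Under (Ind), put $D=d$, $z_i=x_i$ and $v=s$. Otherwise put $D=d+1$, $z_i=(x_i,1)$ and $v=(s,\theta)$. Then (4) reads $y_i=\langle v,z_i\rangle$, and we use this formula to define $y$ for every $v\in\mathbb R^D$. Let $\mathcal V$ be the set of $v$ that arise from some $s\in\Theta_\alpha$, and let $m\equiv\lceil D(R+1)\rceil$.

### C.1 Isolating the influential observations

We find a set $\mathcal E$ of at most $m$ indices such that

$$
|y_i|\le2^D\qquad\text{for all }i\notin\mathcal E\text{ and all }v\in\mathcal V. \tag{11}
$$

Apply Gram–Schmidt to the $z_i$, each time selecting the vector with the longest component orthogonal to those already selected. Stop when all such components vanish. This selects at most $D$ vectors $b_1,b_2,\dots$, with orthogonal components $b_1^*,b_2^*,\dots$. By the selection rule, every $z_i$ is a combination of the $b_j^*$ with coefficients in $[-1,1]$.

Suppose that $|\langle v,b_j\rangle|\le1$ for all $j$. Then $|\langle v,b_j^*\rangle|\le1+\sum_{l<j}|\langle v,b_l^*\rangle|$, so $|\langle v,b_j^*\rangle|\le2^{j-1}$ by induction. Hence $|y_i|\le2^D$ for every $i$.

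Remove the selected indices and repeat, for $\lfloor R\rfloor+1$ rounds in all. Let $\mathcal E$ consist of the removed indices. For $v\in\mathcal V$, Lemma 1 shows that at most $R$ indices have $|y_i|>1$. Some round therefore selects none of them. Every $i\notin\mathcal E$ was still present in that round, which proves (11).

The vectors $(y_i)_{i\notin\mathcal E}$, for $v\in\mathbb R^D$, form a subspace of dimension at most $D$. Let $\eta=\eta(v)$ denote coordinates in an orthonormal basis of this subspace. Then, for vectors $\tilde z_i$ with $\sum_{i\notin\mathcal E}\tilde z_i\tilde z_i^\top$ equal to the identity,

$$
y_i=\langle\eta,\tilde z_i\rangle\qquad(i\notin\mathcal E).
$$

In particular, $\|\tilde z_i\|\le1$. By (11) and Lemma 1, every $v\in\mathcal V$ satisfies $\|\eta\|^2\le4^D\sum_i\delta_i\le b^2$, where $b\equiv2^D\sqrt R$.

### C.2 Cutting the parameter space

Let $\mu_i(v)$ be the mean of $\xi_i$ under $\bar P_y$. It is a strictly increasing function of $y_i$. For $v\in\mathcal V$ we have $\mu_i\le\mu_*$, where $\mu_*\equiv1$ in the Bernoulli schemes and $\mu_*\equiv4\Lambda$ under (Boot).

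For each $i\in\mathcal E$ with $z_i\ne0$, divide $[0,\mu_*]$ into $O(m\mu_*)$ intervals of length at most $1/m$. The set on which $\mu_i$ equals a given interior division point is a hyperplane in $\mathbb R^D$. Do the same for each coordinate of $\eta$ on $[-b,b]$. The division points can be chosen so that all these hyperplanes are distinct.

There are $O(m^2\mu_*)$ hyperplanes in total. Lemma 6 covers $\mathbb R^D$ by $O((m\mu_*)^D)$ simplices, the interior of each meeting at most $m$ of them. If there are at most $m$ hyperplanes, we use $\mathbb R^D$ as the only cell.

Fix a cell $\sigma$. Let $\mu_i^-$ and $\mu_i^+$ be the infimum and supremum of $\min(\mu_i,\mu_*)$ on $\sigma$. If $c_i$ hyperplanes belonging to index $i$ meet the interior of $\sigma$, then $\mu_i^+-\mu_i^-\le(c_i+1)/m$. Therefore

$$
\sum_{i\in\mathcal E}(\mu_i^+-\mu_i^-)\le\frac{m+|\mathcal E|}m\le2. \tag{12}
$$

Likewise, each coordinate of $\eta$, truncated to $[-b,b]$, ranges on $\sigma$ over an interval of length at most $2$. Let $\mathcal B_\sigma$ be the product of the closures of these intervals. It contains $\eta(v)$ for all $v\in\sigma\cap\mathcal V$.

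### C.3 Dominating the tilts in one cell

Let $v\in\sigma\cap\mathcal V$. For $i\in\mathcal E$, define a law $G_i$ depending only on $\sigma$:

- in the Bernoulli schemes, $G_i$ is Bernoulli with mean $\mu_i^+/(1+\mu_i^+-\mu_i^-)$;
- under (Boot), $G_i$ is Poisson with mean $\mu_i^+$.

In either case, the $i$th marginal of $\bar P_y$ is pointwise at most $e^{\mu_i^+-\mu_i^-}G_i$. By (12), the joint law of $(\xi_i)_{i\in\mathcal E}$ is at most $e^2\bigotimes_{i\in\mathcal E}G_i$.

The remaining coordinates have density $e^{\langle\eta,U\rangle-\Psi(\eta)}$ with respect to $\bigotimes_{i\notin\mathcal E}F_i$. Here

$$
U\equiv\sum_{i\notin\mathcal E}\xi_i\tilde z_i,\qquad\Psi(\eta)\equiv\sum_{i\notin\mathcal E}\psi_i(\langle\eta,\tilde z_i\rangle),
$$

and $\psi_i$ is the cumulant generating function of $F_i$. By (11), every $\eta'\in\mathcal B_\sigma$ satisfies

$$
|\langle\eta',\tilde z_i\rangle|\le2^D+2\sqrt D\qquad(i\notin\mathcal E). \tag{13}
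$$

Thus $\psi_i''\lesssim1$ at these arguments, and the Hessian of $\Psi$ has norm $\lesssim1$ on $\mathcal B_\sigma$.

Write $\eta=\sum_c\lambda_cc$ as a convex combination of the corners $c$ of $\mathcal B_\sigma$. Taylor expansion at $\eta$ gives $\sum_c\lambda_c\Psi(c)-\Psi(\eta)\lesssim1$. Hence

$$
e^{\langle\eta,U\rangle-\Psi(\eta)}\lesssim\max_ce^{\langle c,U\rangle-\Psi(c)}.
$$

Let $\bar Q_{\sigma,c}$ be the product law with marginals $G_i$ for $i\in\mathcal E$, and with $F_i$ tilted by $\langle c,\tilde z_i\rangle$ for $i\notin\mathcal E$. We have shown that

$$
\bar P_y\lesssim\sum_c\bar Q_{\sigma,c}\qquad\text{for all }v\in\sigma\cap\mathcal V. \tag{14}
$$

The number of pairs $(\sigma,c)$ is $J_0\lesssim(m\mu_*)^D$. In the three schemes, this bound is of order $\Lambda^d$, $\Lambda^{d+1}$ and $\Lambda^{2d+2}$, respectively.

### C.4 Conditioning on the total

Let $Q$ be the uniform mixture of the $J_0$ laws $\bar Q_{\sigma,c}$, each conditioned on $N=k$ under (Perm) and on $N=n$ under (Boot). Under (Ind), inequality (14) already gives $P_s\lesssim J_0Q$.

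Under (Boot), $N$ is Poisson under both $\bar P_y$ and $\bar Q_{\sigma,c}$, and its mean under $\bar P_y$ is $n$. That mean maximizes the probability of $N=n$, so $\bar Q_{\sigma,c}[N=n]\le\bar P_y[N=n]$. Restricting (14) to $\{N=n\}$ and normalizing gives $P_s\lesssim J_0Q$.

Under (Perm), Lemma 5 gives $\bar P_y[N=k]\gtrsim k^{-1/2}$. Suppose first that $|\mathcal E|\le n/2$. By (13), each $\xi_i$ with $i\notin\mathcal E$ has variance $\gtrsim q$ under the laws $\bar Q_{\sigma,c}$ appearing in (14). Then $N$ has variance $\gtrsim k$, and Lemma 5 gives $\bar Q_{\sigma,c}[N=k]\lesssim k^{-1/2}$. If instead $|\mathcal E|>n/2$, then $k\lesssim\Lambda$. In both cases,

$$
\bar Q_{\sigma,c}[N=k]\lesssim\sqrt\Lambda\,\bar P_y[N=k].
$$

So (14) yields $P_s\lesssim\sqrt\Lambda\,J_0Q$. This proves $P_s\lesssim J(\alpha)Q$ in all three schemes.

### C.5 Computation

The construction uses only $P$, $\alpha$ and the $x_i$. It never requires the set $\mathcal V$ itself. Note that $m(m\mu_*)^D\lesssim\kappa$ in every scheme.

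Finding $\mathcal E$ takes $O(nR)$ operations. The cutting and the bounds $\mu_i^\pm$ take $O(\kappa)$. For each component, the parameters and $\Psi(c)$ take $O(n)$ operations.

Under (Perm), we also multiply the $n$ Bernoulli generating polynomials along a binary tree, using the fast Fourier transform. This gives $\bar Q_{\sigma,c}[N=k]$ in $O(n\log^2n)$ operations. The same tree produces an exact conditioned draw, by splitting the total $k$ from the root downward. Under (Boot), the conditioned components are multinomial laws, which can be sampled in $O(n\log n)$ operations. Altogether, construction takes $O(\kappa n\log^2n)$ operations, and a draw takes $O(n\log^2n+\kappa)$.

To evaluate $Q(\xi)$, first compute $U$ and $\prod_{i\notin\mathcal E}F_i(\xi_i)$, which are shared by all components. Each component then takes $O(m)$ further operations. Evaluating $W(\xi)$ therefore takes $O(n+\kappa)$ operations. ∎

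## Appendix D. Proof of Theorem 3

Choose the $x_i$ so that any $d$ of them are linearly independent. Let $\mathcal Z\equiv\sum_i[0,x_i]$, the convex hull of the support of $S$. The vertices of $\mathcal Z$ correspond to the regions cut out by the hyperplanes $x_i^\perp$, and there are $\nu$ such regions (Cover, 1965). Each vertex is attained by exactly one $\xi$, so it has probability $\alpha$. Deleting any set of vertices from $\mathcal Z$ leaves a convex set.

**Part (a).** Let $\mathcal C$ be $\mathcal Z$ with all its vertices deleted, so that $p=\nu\alpha$. Outside $\mathcal Z$ we have $K^*=\infty$. At a vertex $z$ we have $K^*(z)\le-\log P[S=z]$, and equality follows by letting $s\to\infty$ in a direction that exposes $z$. Hence $e^{-I}=\alpha$.

For the second claim, take $x_i=1$ and $\mathcal C=(-\infty,n-1]$, so that $p=\alpha$. Since $K^*$ is continuous on $[0,n]$,

$$
e^{-I}\ge e^{-K^*(n-1)}\ge P[S=n-1]=n\alpha.
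$$

**Part (b).** Fix a vertex $z_0$. Let $\mathcal C_0\equiv\mathcal Z\setminus\{z_0\}$, and let $\mathcal C_z\equiv\mathcal C_0\setminus\{z\}$ for each other vertex $z$. The corresponding $p$-values are $\alpha$ and $2\alpha$.

Suppose the algorithm makes at most $B$ queries. When it runs on $\mathcal C_0$, some vertex $z\ne z_0$ is queried with probability at most $B/(\nu-1)$. Until $z$ is queried, the runs on $\mathcal C_0$ and $\mathcal C_z$ coincide. But an output of at most $5\alpha/4$ must have probability at least $3/4$ on $\mathcal C_0$, and at most $1/4$ on $\mathcal C_z$. Hence $B/(\nu-1)\ge1/2$.

**Part (c).** Take $x_i=2^i$, so that the $2^n$ values of $S$ are distinct. Repeat the argument of part (b), with these values in place of the vertices. ∎

## Appendix E. Proof of Theorem 4

For finite $t\ge0$, the statistic (3) satisfies

$$
\{T\le t\}=\bigcap_{u\in\mathcal U}\Big\{u^\top\Sigma u\ge0,\ \ \langle u,m\rangle\le t\sqrt{u^\top\Sigma u}\Big\}.
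$$

The square root of a nonnegative concave function is concave, so this set is convex. Each set $\{T<t\}$ is empty or an increasing union of such sets, and is therefore convex as well.

**Part (a).** Take $\mathcal C=\{T<T_0\}$, which excludes $S(\xi^0)$. By (2), both $W(\xi^0)$ and $\hat p$ lie in $[0,\kappa\bar p]$, where $\bar p=\max(p,\alpha)$. Hence

$$
|\hat p_+-\hat p|=\frac{|W(\xi^0)-\hat p|}{B+1}\le\frac{\kappa\bar p}{B+1}\le\varepsilon\bar p.
$$

The claim now follows from Corollary 1.

**Part (b).** We include Harrison's argument for completeness. Condition on the $x_i$, and put

$$
\hat p_b\equiv\frac1{B+1}\sum_{b'=0}^BW(\xi^{b'})\,\mathbb 1\{T_{b'}\ge T_b\},
$$

so that $\hat p_0=\hat p_+$. Let $\mathbb E_Q$ denote expectation when all $B+1$ vectors are drawn independently from $Q$. By a change of measure and symmetry,

$$
\Pr[\hat p_+\le a]=\mathbb E_Q\big[W(\xi^0)\mathbb 1\{\hat p_0\le a\}\big]=\mathbb E_Q\Big[\frac1{B+1}\sum_{b=0}^BW(\xi^b)\mathbb 1\{\hat p_b\le a\}\Big].
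$$

If no index has $\hat p_b\le a$, the last average is zero. Otherwise, let $b^*$ be such an index with the smallest $T_b$. The average is then at most $\hat p_{b^*}\le a$. ∎
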